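# The Price of Endogeneity: Exact Profit Guarantees from the Records of Informed, Imperfect Managers

Claude

*Autonomous unpublished manuscript*

Historical prices vary partly because managers know things about demand that the data omit, and partly because managers err. Without an instrument, the optimal price is then not identified. We determine how much of the optimal profit can still be guaranteed, for a single product with known unit cost. We assume neither ignorability nor a bound on the confounding bias. Instead, we restrict the shape of demand in each hidden market state and require an even-handed manager: in every state, a sound price (for example, a near-optimal one) is chosen at least $\kappa$ times as often as any band of margins of ratio $B$ is chosen in any state. For every family of bounded demand shapes that contains the step and is closed under truncation, the best possible guarantee is exactly $\kappa(1-1/B)/C$, where $C$ is the area under the family's envelope. One rule with no tuning attains it: maximize the margin times the total past sales made at that margin or higher. When past prices were optimal state by state, the value is $1/2$ for concave demand, $1/e$ for log-concave demand, and zero for regular demand. When the logarithms of the optimal margins also carry independent symmetric unimodal errors of unknown size, the same rule guarantees $1/(3e)$ for log-concave demand. The predictive approach has no positive guarantee at any Gaussian noise level. Our guarantees also cover classes of customized policies that are closed under rescaling. For uniform prices and bounded profits, they yield a finite-sample test of optimality.

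## 1. Introduction

Most pricing data were produced by someone who was trying to make money. Sales agents quote more to customers who look eager, and store managers mark down goods that they expect to sell slowly. The information behind these choices is rarely recorded. The choices also contain mistakes, which act like small experiments. It has been understood since Working (1927) that a curve fitted to prices and quantities of such mixed origin need not be a demand curve.

Bertsimas and Kallus (2016) observed that a decision maker needs only a profitable price, which may be attainable even when demand is not identified. They bounded the loss of the *predictive approach*, which regresses demand on price and optimizes the fit. Their bounds require linear mean demand. They also require either a bounded confounding error, or prices and demand shocks that are jointly normal and non-positively correlated. Large confounding by a manager who raises prices when demand is strong falls outside these bounds, and in their Example 3 the predictive approach earns nothing. Their test of optimality, in turn, requires all confounders to be observed. This leaves a basic question open. When confounding is strong and demand is non-parametric, how much profit can *any* method guarantee?

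To state the problem, we measure prices net of a known unit cost, so that "price" and "margin" both refer to $z>0$. Let $Y(z)\ge0$ be the potential demand at $z$. The data are draws of $(X,Z,Y)$, where $X$ holds the recorded covariates, $Z$ is the historical price, and $Y=Y(Z)$. Let $\Pi$ be a class of positive pricing policies $\pi=\pi(X)$ that is closed under multiplication by positive constants. Examples are uniform prices, segment prices, log-linear rules, and trees of a given depth. We wish to solve

$$R^*=\sup_{\pi\in\Pi}\big\{R(\pi):=\mathbb E[\pi\,Y(\pi)]\big\}.\tag{1}$$

For uniform prices, the predictive approach solves

$$\tilde z\in\arg\max_z\big\{\tilde R(z):=z\,\mathbb E[Y\mid Z=z]\big\}.\tag{2}$$

We study the *cumulative-sales rule*,

$$\hat\pi\in\arg\max_{\pi\in\Pi}\big\{S(\pi):=\mathbb E[\pi\,Y\,\mathbb I\{Z\ge\pi\}]\big\}.\tag{3}$$

This rule counts the sales made at or above a price. It does not divide by the number of times the price was offered.

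**Table 1. Records of 1,000 Offers**

| Margin | Offers | Sales | Profit per offer | Margin × sales at this margin or higher |
|---|---|---|---|---|
| 10 | 950 | 475 | 5 | 5,000 |
| 40 | 50 | 25 | 20 | 1,000 |

Table 1 shows the difference: Problem (2) selects 40 and Problem (3) selects 10. Suppose that 95% of customers buy with probability $(1-z/20)_+$, the others buy with probability $(1-z/80)_+$, and a clerk quoted each customer the optimal margin for her group. The best uniform price then earns about 5.195 per customer. A margin of 10 earns about 5.188, and a margin of 40 earns 1.

The same table could also come from a clerk who priced at random, facing customers of whom half would pay a margin of 40 and half would pay none. In that case 40 is optimal. Some assumption about the clerk is therefore needed. Ours says that good prices are not rare *relative to other prices*, although they may be rare in absolute terms.

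In this paper, we find the exact worst-case value of data generated in this way.

- The predictive approach has no positive guarantee, whatever the level of Gaussian pricing noise (Section 2).
- We give a formula for the best possible guarantee, for every admissible family of demand shapes and every degree of even-handedness. Rule (3) attains it in all of these models at once (Section 3).
- Independent symmetric unimodal errors in the log margin, of any unknown size, cost at most a universal factor (Section 4).
- The same inequalities give confidence bounds on the optimality ratio, and a test of optimality without ignorability (Section 5).

Rule (3) is not new. Its objective is the monotone-response lower bound of Manski (1997). For uniform prices it is the model-free price of Chen et al. (2021), who prove a guarantee of $1/2$ under shape conditions when past prices are uniformly distributed and independent of customers. Biggs (2022) obtains $0.772$ for log-concave demand with another rule, assuming ignorability, overlap, and a known historical policy. Our contribution is the guarantee under unbounded confounding and the proof that no rule improves on it.

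Other treatments of hidden confounding bound its effect on the odds of treatment (Kallus and Zhou 2021), impose covariance restrictions on a structured demand model (MacKay and Miller 2025), or use two locally exogenous prices per market with linear demand (Gupta and Kamble 2026). Using the seller's optimality as a source of information is standard in industrial organization (Berry et al. 1995). Bergemann et al. (2022) and Thereze and Vaidya (2026) use optimality to bound counterfactuals and welfare when information is latent. Our criterion is the worst-case ratio used in robust pricing, as in Allouah et al. (2023), where the seller knows one point of the true demand curve. Here no such point need be identified. Our assumptions and those of Bertsimas and Kallus are not nested.

## 2. Hidden Information and the Gap Between Problems (1) and (2)

Let $U$ be the market state. It includes $X$ and whatever else the manager knew, and it may take values in any measurable space. We write $y_U(z)=\mathbb E[Y(z)\mid U]$. Throughout, we assume that

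$$y_U\text{ is non-increasing},\qquad \mathbb E[Y\mid U,Z]=y_U(Z),\qquad \mathbb E\Big[\sup_z z\,y_U(z)\Big]<\infty,$$

and that $R^*>0$. The analyst never sees $U$.

### 2.1. The Failure of Prediction

One might hope that enough exogenous noise in historical prices would rescue Problem (2). No fixed amount does.

**Theorem 1.** *Fix $\sigma>0$ and $\delta>0$. There is an instance with two states and no covariates in which each $y_U$ is linear until it reaches zero, $Z$ is the state's optimal price times an independent error $e^{\xi}$ with $\xi\sim\mathcal N(0,\sigma^2)$, and $R(\tilde z)\le\delta R^*$.*

All proofs are collected in Section EC.1. The mechanism is that of Table 1: a rare and lucrative state dominates the regression at high prices.

### 2.2. Sound Prices and Even-Handed Managers

We describe what is known about demand by listing the shapes it can have when viewed from a good price.

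**Definition 1.** A family $\mathcal G$ of bounded non-increasing functions $g:(0,\infty)\to[0,\infty)$ with $g(1)=1$ is *admissible* if it contains the step $\mathbb I\{t\le1\}$ and, with each $g$, every truncation $g(t)\mathbb I\{t\le\tau\}$ with $\tau\ge1$. A price $z$ is *sound* in state $U$ if there is $g\in\mathcal G$ such that $y_U(tz)=y_U(z)g(t)$ for all $t>0$.

For example, let $\mathcal G$ consist of the log-concave curves with $g(1)=1$ and $tg(t)\le1/\theta$ for all $t$. A price is then sound when the state's demand is log-concave and the price earns at least a fraction $\theta$ of the state's best profit. In a state with no demand at any price, every price is sound.

The *envelope* $w$ of $\mathcal G$ is the left-continuous version of $\sup_{g\in\mathcal G}g(t)$. Its area is

$$C=\int_0^\infty w(t)\,dt\in[1,\infty].$$

**Assumption 1 (Even-Handedness).** *For given $\kappa\in(0,1]$ and $B\in(1,\infty]$, there is a number $Q\in(0,1]$ such that, almost surely:*

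*a. $\mathbb P(z\le Z<Bz\mid U)\le Q$ for every $z>0$.*

*b. $\mathbb P(Z\text{ is sound}\mid U)\ge\kappa Q$.*

The number $Q$ is unknown and may be arbitrarily small.¹ The assumption covers managers of quite different kinds.

1. *Informed managers.* If every price is sound, take $B=\infty$ and $\kappa=Q=1$. The price may be a deterministic function of $U$.
2. *Unreliable managers.* If a price is sound with probability at least $\kappa$ in each state and is otherwise arbitrary, take $B=\infty$ and $Q=1$.
3. *Experimenters.* Let demand be log-concave in each state, with optimal price $z_U^*$, and use the family above with $\theta<1$. All prices in $[\theta z_U^*,z_U^*]$ are sound. If $Z$ is independent of $U$ and log-uniform on a range containing these intervals, take $B=1/\theta$ and $\kappa=1$.
4. *Informed but noisy managers.* In the same setting, let $Z=z_U^*e^\xi$, with $\xi$ symmetric, unimodal, and independent of $U$. Take $B=\theta^{-2}$, $\kappa=1/2$, and $Q=\mathbb P(|\xi|\le\log(1/\theta))$. Neither $B$ nor $\kappa$ depends on the size of the noise.

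The fourth case includes the instances of Theorem 1, so Assumption 1 allows arbitrarily damaging confounding. The shape restriction applies only within states. The aggregate profit curve may have any number of peaks.

## 3. The Power and Limits of Confounded Pricing Data

A *rule* maps the distribution of the data to a possibly random policy. This includes every procedure based on an iid sample. A rule *guarantees* $v$ over a class of instances if its expected profit is at least $vR^*$ in each of them. Let $S^*=\sup_{\pi\in\Pi}S(\pi)$.² Our main result is the following.

**Theorem 2.** *Let $\mathcal G$ be admissible, let $\kappa\in(0,1]$ and $B\in(1,\infty]$, and set*

$$V=\frac{\kappa\,(1-1/B)}{C}.$$

*i. Under Assumption 1, every $\hat\pi\in\Pi$ with $S(\hat\pi)\ge S^*-\varepsilon$ satisfies*

$$R(\hat\pi)\ge VR^*-\varepsilon/Q.$$

*In particular, the cumulative-sales rule guarantees $V$.*

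*ii. No rule guarantees more than $V$ over the instances satisfying Assumption 1. This holds already for uniform prices, no covariates, and binary demand, even if the rule knows $\mathcal G$, $\kappa$, $B$, and $Q$.*

A positive guarantee therefore exists if and only if the envelope is integrable. Rule (3) uses none of the parameters of the model, and knowing them would not improve its worst case.

Part i rests on two observable quantities,

$$\underline S(\pi)=\mathbb E[\pi Y\,\mathbb I\{\pi\le Z<B\pi\}]=S(\pi)-S(B\pi)/B,\qquad \overline S(\pi)=\mathbb E[\pi Y\,w(\pi/Z)],$$

where $S(B\pi)/B$ is read as zero when $B=\infty$.

**Lemma 1.** *For every policy $\pi$, Assumption 1a implies $\underline S(\pi)\le QR(\pi)$. If $C<\infty$, Assumption 1b implies $\kappa QR(\pi)\le\overline S(\pi)$.*

The data thus bracket the profit up to the unknown factor $Q$, which cancels in ratios. At a maximizer of $S$, raising all prices by the factor $B$ cannot increase $S$, so $\underline S(\hat\pi)\ge(1-1/B)S^*$. Moreover, $w$ is a mixture of steps, which gives $\overline S(\pi)\le CS^*$ for every $\pi\in\Pi$.

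For part ii we construct two populations of markets with identical sales records. The first has a flat profit curve. The second has a peak nearly $1/V$ times as high. We then place many copies of these records at widely separated price scales and hide the peak behind one of them. The construction uses the equal-revenue measure $dv/v^2$, a standard device in robust pricing.

### 3.1. The Constants

Call $g$ *$\rho$-concave* if $(g^\rho-1)/\rho$ is concave on the interval where $g>0$, with $\log g$ in its place when $\rho=0$. The values $\rho=1,0,-1$ give concave, log-concave, and regular demand.

**Theorem 3.** *Among bounded non-increasing curves with $g(1)=1$, the following families are admissible and have the stated areas.*

*i. The $\rho$-concave curves with $tg(t)\le1$, for which sound prices are optimal. If $\rho>-1$, then*

$$w(t)=w_\rho(t):=\big(1+\rho(1-t)\big)_+^{1/\rho},\qquad C=C_\rho:=(1+\rho)^{1/\rho},$$

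*where $w_0(t)=e^{1-t}$ and $C_0=e$. If $\rho=-1$, then $C=\infty$.*

*ii. The log-concave curves with $tg(t)\le1/\theta$, where $0<\theta<1$. If $\eta_-<1<\eta_+$ are the solutions of $\eta e^{1-\eta}=\theta$, then*

$$C=\frac{e+1-\theta+\log(\theta\eta_+/\eta_-)}{\theta}.$$

**Table 2. Best Possible Guarantees When Every Historical Price Is Sound**

| Demand in each state | Each historical price earns | $C$ | Guarantee $1/C$ |
|---|---|---|---|
| Concave | the state's best profit | $2$ | $0.5$ |
| Log-concave | the state's best profit | $e$ | $\approx0.37$ |
| Log-concave | at least 90% of it | $\approx4.04$ | $\approx0.25$ |
| Log-concave | at least 50% of it | $\approx9.94$ | $\approx0.10$ |
| Regular | the state's best profit | $\infty$ | $0$ |

The envelope in part i is classical, and $1/C_\rho$ is the smallest share of the first-best surplus that a monopolist with $\rho$-concave demand captures (see Anderson and Renault 2003). Theorem 2 gives this number a second meaning. It is also the share of the optimal uniform-price profit that an outsider can secure from the records of an informed monopolist.

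### 3.2. Convex Demand

Admissible families allow demand to collapse just above the historical price. Convexity excludes this. It then pays to price as if every state had linear demand, an idea used in a different setting by Cohen et al. (2021).

**Theorem 4.** *Let $-1<\rho\le1$. Suppose that, almost surely, $y_U$ is convex and $\rho$-concave and $Z$ maximizes $zy_U(z)$. Then every maximizer over $\Pi$ of*

$$L(\pi)=\mathbb E\big[\pi Y\,(2-\pi/Z)_+\big]$$

*earns at least $(2/C_\rho)R^*$. No rule guarantees more than $2/C_\rho$ over these instances, even for uniform prices without covariates.*

For demand that is both convex and log-concave, the exact value is $2/e\approx0.736$.

## 4. Pricing Errors of Unknown Size

We return to the setting of Theorem 1, where price variation mixes information and independent noise in unknown proportions. Call $\xi$ *symmetric unimodal* if its law is a mixture of uniform laws on intervals $[-s,s]$ with $s\ge0$. This includes $\xi=0$ and centered normal, Laplace, and Cauchy errors of every scale.

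**Theorem 5.** *Let $\mathcal G$ be admissible with $C<\infty$. Suppose $Z=Z_0e^\xi$, where $Z_0$ is a function of $U$ that is sound in state $U$, and $\xi$ is symmetric unimodal and independent of $U$. Then every maximizer $\hat\pi$ of $S$ over $\Pi$ satisfies*

$$R(\hat\pi)\ge\frac{R^*}{3\sqrt3\,C},\qquad\text{and, if $w$ is convex,}\qquad R(\hat\pi)\ge\frac{R^*}{3C}.$$

*No rule guarantees more than $1/C$ over this class.*

The envelope $w_\rho$ is convex for $-1<\rho\le1$. If the manager aims at the optimal price, the guarantee is therefore $1/6$ for concave demand and $1/(3e)$ for log-concave demand. These numbers do not depend on what the manager knew or on how large the errors were. As Gaussian errors grow, the manager's own profit tends to zero while the guarantee stays fixed.

Unlike Theorems 2 and 4, Theorem 5 determines the optimal constant only up to a factor of $3$ or $3\sqrt3$.

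## 5. A Test for Causal-Effect Optimality Without Ignorability

The worst cases above spread prices over many orders of magnitude. A particular dataset can certify much more, and it can also refute a proposed price. Consider uniform prices and the hypothesis studied by Bertsimas and Kallus (2016),

$$H_0:\ R(z)=R^*.$$

Suppose that we have $n$ iid observations, that $ZY\le M$ for a known $M$, and that Assumption 1 holds for specified $\mathcal G$, $\kappa$, and $B$, with $C<\infty$. At level $\alpha\in(0,1)$, the procedure has three steps.

1. Compute the sample versions $S_n,\underline S_n,\overline S_n$ of $S,\underline S,\overline S$, and set $\varepsilon_n=M\big(2.51+\sqrt{\log(1/\alpha)/2}\big)/\sqrt n$.
2. Compute
$$\ell_n(z)=\frac{\kappa\,(\underline S_n(z)-2\varepsilon_n)_+}{\sup_{z'}\overline S_n(z')+C\varepsilon_n},\qquad u_n(z)=\frac{\overline S_n(z)+C\varepsilon_n}{\kappa\,(\sup_{z'}\underline S_n(z')-2\varepsilon_n)_+},$$
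with $u_n(z)=\infty$ if its denominator is zero.
3. Reject $H_0$ if $u_n(z)<1$.

**Theorem 6.** *Under the conditions of this section, for every $n$, the following hold together with probability at least $1-\alpha$:*

*i. $\ell_n(z)\le R(z)/R^*\le u_n(z)$ for all $z>0$.*

*ii. Every maximizer $\hat z_n$ of $S_n$ satisfies $R(\hat z_n)\ge VR^*-2\varepsilon_n/Q$.*

*Consequently, the probability of rejecting an optimal price is at most $\alpha$, even if the price is chosen from the same data. A fixed price with $\overline S(z)<\kappa\sup_{z'}\underline S(z')$ is rejected with probability tending to one.*

The test needs no bandwidth, propensity score, or estimate of $Q$. To illustrate, take the frequencies in Table 1 as the population, and assume optimal historical prices and log-concave demand in each state. Then $\sup\underline S=\underline S(10)=5$, $\overline S(40)\approx1.95$, and $\sup\overline S\approx5.30$. As $n$ grows, the procedure certifies that a margin of 10 earns at least 94% of the optimum and that the predictive price earns at most 39%.

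## 6. Conclusions

We studied pricing from records that are confounded by the information of the manager who produced them. For even-handed managers and admissible demand families, the best attainable share of optimal profit is exactly $\kappa(1-1/B)/C$, and the cumulative-sales rule attains it. Independent symmetric unimodal errors in the log margin cost at most a universal factor, whatever their size.

The same formula marks the limits of such data. Regularity of demand is not enough for a positive guarantee, and the guarantee vanishes in proportion to $\kappa$. Like ignorability, Assumption 1 concerns hidden quantities and must be defended from knowledge of how prices were set. The exact constant in Theorem 5 remains open, as does the case of several products that substitute for one another.

## Endnotes

1. We take the event that $Z$ is sound to be measurable. It is enough that it contain a measurable event with the stated conditional probability.
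2. For uniform prices the supremum is attained, because $S$ is upper semicontinuous and, by dominated convergence, vanishes at $0$ and $\infty$. For other classes, Theorem 2i covers approximate maximizers.

## EC.1. Omitted Proofs

*Proof of Theorem 1.* Let $H>2$. With probability $1-H^{-2}$, demand is $(1-z/2)_+$, with optimal price $1$. With probability $H^{-2}$, it is $(1-z/(2H))_+$, with optimal price $H$. Given $Z=H$, the odds of the second state are

$$\frac{H^{-2}}{1-H^{-2}}\exp\Big(\frac{(\log H)^2}{2\sigma^2}\Big),$$

which tend to infinity with $H$. Hence $\tilde R(H)=(1-o(1))H/2$.

The function $\tilde R$ is continuous, vanishes beyond $2H$, and is at most $2$ on $(0,2]$. For large $H$ it therefore has a maximizer, and every maximizer exceeds $2$. Only the second state buys at such a price, so $R(\tilde z)\le H^{-2}\cdot H/2$. Since $R^*\ge R(1)\ge1/2$, we get $R(\tilde z)/R^*\le1/H$. □

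*Proof of Lemma 1.* Condition on $U$, so that $\pi$ is a number $z$. By monotonicity and Assumption 1a,

$$\mathbb E[zY\,\mathbb I\{z\le Z<Bz\}\mid U]=z\,\mathbb E[y_U(Z)\,\mathbb I\{z\le Z<Bz\}\mid U]\le Q\,z\,y_U(z).$$

If $Z$ is sound, then $y_U(z)\le y_U(Z)w(z/Z)$. By Assumption 1b,

$$\mathbb E[zY\,w(z/Z)\mid U]=z\,\mathbb E[y_U(Z)w(z/Z)\mid U]\ge\kappa Q\,z\,y_U(z).$$

Taking expectations gives both claims. □

We use the following identity several times. Let $W:(0,\infty)\to[0,\infty)$ be non-increasing, left-continuous, and integrable. Write $W(t)=\nu([t,\infty))$ for a measure $\nu$ on $(0,\infty)$, so that $\int s\,\nu(ds)=\int W$. Then $W(\pi/Z)=\int\mathbb I\{Z\ge\pi/s\}\,\nu(ds)$. By Tonelli's theorem and the closure of $\Pi$ under rescaling, every $\pi\in\Pi$ satisfies

$$\mathbb E[\pi Y\,W(\pi/Z)]=\int s\,S(\pi/s)\,\nu(ds)\le S^*\int_0^\infty W(t)\,dt.\tag{EC.1}$$

*Proof of Theorem 2i.* The claim is trivial if $C=\infty$. Otherwise, Lemma 1 and (EC.1) give $\kappa QR^*\le CS^*$. Lemma 1 also gives

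$$QR(\hat\pi)\ge S(\hat\pi)-S(B\hat\pi)/B\ge(1-1/B)S^*-\varepsilon.$$

Combining the two inequalities and dividing by $Q$ proves the claim. □

The impossibility results need some notation. A *type* consists of a demand curve $y$ and a law for the historical price $Z$. A *population* $I$ is a finite measure on types. Its profit curve, price measure, and sales measure are

$$R_I(z)=\int z\,y(z)\,dI,\qquad A\mapsto\int\mathbb P(Z\in A)\,dI,\qquad \mu_I(A)=\int\mathbb E[y(Z)\mathbb I\{Z\in A\}]\,dI.$$

To *dilate* a type by $\lambda>0$ is to replace $y$ by $y(\cdot/\lambda)$ and $Z$ by $\lambda Z$.

**Lemma EC.1.** *Let $\mathcal T$ be a class of types that is closed under dilation and under multiplication of demand by constants in $[0,1]$. Let $I$ and $J$ be populations on $\mathcal T$ with uniformly bounded demands and $\mu_I=\mu_J$. Suppose that $R_I$ and $R_J$ vanish at $0$ and $\infty$ and that $\sup R_I>0$. Then, for uniform prices without covariates, no rule guarantees more than $\sup R_J/\sup R_I$ over the binary-demand instances whose states have types in $\mathcal T$.*

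*Proof.* Let $I^0$ and $J^0$ be copies of $I$ and $J$ with all demand set to zero. Replace $I$ by $I+J^0$ and $J$ by $J+I^0$. This changes neither the profit curves nor the sales measures, and it makes the price measures and total masses equal.

Fix an integer $N$ and $\delta>0$. Choose $T>1$ such that $R_I,R_J\le\delta$ outside $[1/T,T]$, and choose $\lambda>T^2$. For $i=1,\dots,N$, obtain $I_i$ and $J_i$ by dilating all types by $\lambda^i$ and multiplying the measure by $\lambda^{-i}$. Their profit curves are $R_I(z/\lambda^i)$ and $R_J(z/\lambda^i)$. Define

$$K_j=I_j+\sum_{i\ne j}J_i,\qquad j=1,\dots,N.$$

All $K_j$ have the same total mass, price measure, and sales measure. Normalize the mass to one, divide all demands by a common constant so that they are at most one, and let $Y(z)=\mathbb I\{\Omega\le y_U(z)\}$ for an independent uniform $\Omega$ on $(0,1)$. This multiplies all profits by a common constant, which we ignore.

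The law of $(Z,Y)$ is determined by the price and sales measures. A rule therefore outputs the same price distribution in all $N$ instances. For any $z$, at most one of the points $z/\lambda^i$ lies in $[1/T,T]$, so

$$\frac1N\sum_{j=1}^NR_{K_j}(z)\le\frac{\sup R_I}{N}+\delta+\sup R_J+N\delta.$$

In some instance $j$, the rule's expected profit is at most the right-hand side, while the optimal profit is at least $\sup R_I$. Let $\delta\to0$ and then $N\to\infty$. □

*Proof of Theorem 2ii.* Choose $0<t_0<\dots<t_m$ and $g_1,\dots,g_m\in\mathcal G$, and put

$$C'=\sum_{i=1}^m(t_i-t_{i-1})\,g_i(t_i).$$

Since the envelope is non-increasing, the supremum of these sums is $C$, also when $C=\infty$. We may assume $C'>0$.

If $B<\infty$, fix an integer $k\ge1$ and set $Q=1/k$ and $\beta=\sum_{i=0}^{k-1}B^{-i}$. If $B=\infty$, set $k=Q=\beta=1$ and read $B^0$ as $1$. Let $\mathcal T$ be the class of types that satisfy Assumption 1 with this $Q$. It has the closure properties required by Lemma EC.1.

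*The flat population $J$.* Index its types by $v\in[1/t_m,\,B^{k-1}/t_0]$, with measure $dv/v^2$. Type $v$ has demand $\mathbb I\{z\le v\}$, and its price is uniform on $\{v,v/B,\dots,v/B^{k-1}\}$. A band $[z,Bz)$ contains at most one of these prices, and the price $v$ is sound. Hence the type is in $\mathcal T$. Moreover,

$$R_J(z)\le z\int_z^\infty dv/v^2=1.$$

The substitution $s=v/B^i$ turns $dv/v^2$ into $B^{-i}ds/s^2$. Thus $\mu_J$ has density $Q\beta/s^2$ on $[1/t_m,1/t_0]$.

*The peaked population $I$.* Index its types by $s$, with measure $\mu_J(ds)/(\kappa Q)$. Let $\tau=\max\{1,t_m\}$. If $1/s\in(t_{i-1},t_i]$, type $s$ has demand $g_i(z/s)\mathbb I\{z\le\tau s\}$. For all other $s$, it has demand $\mathbb I\{z\le s\}$. In both cases $s$ is a sound price, and demand at $s$ equals one.

Type $s$ is offered the price $s$ with probability $\kappa Q$. With the remaining probability, its price is uniform on $\{2\tau sB^i:1\le i\le k\}$, or equals $2\tau s$ if $B=\infty$. These other prices generate no sales. When $B<\infty$, each price has probability at most $Q$ and each band contains at most one of them. When $B=\infty$, Assumption 1a is automatic. So the type is in $\mathcal T$, and $\mu_I=\mu_J$.

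Substituting $t=1/s$ gives

$$R_I(1)\ge\frac{1}{\kappa Q}\sum_{i=1}^m\int_{1/t_i}^{1/t_{i-1}}g_i(1/s)\,\frac{Q\beta}{s^2}\,ds=\frac\beta\kappa\sum_{i=1}^m\int_{t_{i-1}}^{t_i}g_i(t)\,dt\ge\frac{\beta C'}{\kappa}.$$

In both populations, demands are uniformly bounded and vanish above a common price. Lemma EC.1 shows that no rule guarantees more than $\kappa/(\beta C')$. All instances compared in that lemma share the same $Q$, so revealing $Q$ does not help. Finally, let $C'\to C$ and, if $B<\infty$, let $k\to\infty$, so that $1/\beta\to1-1/B$. □

*Proof of Theorem 3.* The step belongs to each family, and truncation preserves both the shape condition and the profit bound. This proves admissibility.

*Part i.* Let $\rho>-1$, and let $h(x)=(x^\rho-1)/\rho$, or $\log x$ if $\rho=0$. The function $h$ is increasing, with $h(1)=0$ and $h'(1)=1$. If $g(t)>0$ and $0<a<1$, concavity and the profit bound give

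$$a\,h(g(t))\le h\big(g(1+a(t-1))\big)\le h\Big(\frac1{1+a(t-1)}\Big).$$

Dividing by $a$ and letting $a\to0$ gives $h(g(t))\le1-t$, that is, $g(t)\le w_\rho(t)$.

Where $w_\rho>0$, we have $(tw_\rho)'=(1+\rho)(1-t)w_\rho^{1-\rho}$. Hence $w_\rho$ is itself in the family and is its envelope. Also $(w_\rho^{1+\rho})'=-(1+\rho)w_\rho$, so

$$C=w_\rho(0)^{1+\rho}/(1+\rho)=(1+\rho)^{1/\rho}.$$

The family for $\rho=-1$ contains every $w_\rho$ with $\rho>-1$, and $C_\rho\to\infty$ as $\rho\downarrow-1$. Its area is therefore infinite.

*Part ii.* We claim that

$$\sup_{g\in\mathcal G}g(t)=\begin{cases}e^{\eta_+(1-t)},&t<1/\eta_+,\\ 1/(\theta t),&1/\eta_+\le t<1,\\ 1,&1\le t\le1/\theta,\\ 1/(\theta t),&1/\theta<t\le1/\eta_-,\\ e^{\eta_-(1-t)},&t>1/\eta_-.\end{cases}$$

The three middle expressions are upper bounds by monotonicity and the profit bound. For $\eta=\eta_\pm$, the profit bound reads $g(1/\eta)\le\eta/\theta=e^{\eta(1-1/\eta)}$. Extending the chord of $\log g$ through $1$ and $1/\eta$ gives the two outer bounds. If $g(1/\eta_-)=0$, the last bound is immediate.

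Each bound is attained. The curves $e^{\eta_\pm(1-t)}$ have maximal profit $e^{\eta_\pm-1}/\eta_\pm=1/\theta$, so they belong to the family. So does $\mathbb I\{t\le1/\theta\}$. For a point $s$ in the second or fourth range, define $\eta$ by $e^{\eta(1-s)}=1/(\theta s)$. Since $1/s\in[\eta_-,\eta_+]$, we have $s^{-1}e^{1-1/s}\ge\theta$, which is equivalent to $\eta(1-s)\ge(1-s)/s$.

- In the second range, this gives $\eta\ge1/s$. The profit of the curve $e^{\eta(1-\max\{t,s\})}$ is then maximized at $s$, with value $1/\theta$.
- In the fourth range, it gives $0<\eta\le1/s$. The same conclusion holds for the curve $e^{\eta(1-t)}\mathbb I\{t\le s\}$.

This proves the claim. The five pieces have integrals

$$\frac{e-1}\theta,\qquad\frac{\log\eta_+}\theta,\qquad\frac1\theta-1,\qquad\frac{\log(\theta/\eta_-)}\theta,\qquad\frac1\theta,$$

which add up to the stated value. □

*Proof of Theorem 4.* States with no demand contribute nothing. In any other state, put $g(t)=y_U(tZ)/y_U(Z)$. The inequality $g(t)\le1/t$, with equality at $1$, gives $g'(1-)\ge-1\ge g'(1+)$. Convexity forces both derivatives to equal $-1$. Together with the argument for Theorem 3i, this yields $(2-t)_+\le g(t)\le w_\rho(t)$. Hence

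$$L(\pi)\le R(\pi)\le\mathbb E[\pi Y\,w_\rho(\pi/Z)].$$

The function $w_\rho$ is convex and decreases to zero, so $w_\rho(t)=\int(u-t)_+\,w_\rho''(du)$. Substituting $u=2s$, we can write $w_\rho(t)=\int(2-t/s)_+\,\nu(ds)$ for a non-negative measure $\nu$. Integrating over $t$ shows that $\int s\,\nu(ds)=C_\rho/2$. If $\hat\pi$ maximizes $L$, then for every $\pi\in\Pi$,

$$R(\pi)\le\int s\,L(\pi/s)\,\nu(ds)\le\frac{C_\rho}2L(\hat\pi)\le\frac{C_\rho}2R(\hat\pi).$$

For the converse, let $\mathcal T$ be the class of types allowed by the theorem. Index two populations by $v\in[1/T,T]$, with measure $dv/v^2$ and price $Z=v$. Type $v$ has demand $(2-z/v)_+$ in $J$ and $w_\rho(z/v)$ in $I$. Their sales measures agree, and both profit curves vanish at $0$ and $\infty$. Also,

$$R_J(z)\le\int_0^\infty(2-t)_+\,dt=2,\qquad R_I(1)=\int_{1/T}^Tw_\rho(t)\,dt.$$

Apply Lemma EC.1 and let $T\to\infty$. □

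*Proof of Theorem 5.* Let $F(d)=\mathbb P(|\xi|\le d)$ and

$$A=\inf_{d>0}\frac{F(d)}{1-e^{-2d}}.$$

The mixture representation shows that $F$ is concave on $[0,\infty)$ with $F(1)>0$. Thus $F(d)\ge F(1)\min\{d,1\}$, and $A>0$.

The representation also shows that $\xi$ falls in any interval of length $2d$ with probability at most $F(d)$. So Assumption 1a holds with $B=e^{2d}$ and $Q=F(d)$, for every $d>0$. Lemma 1 gives $F(d)R(\hat\pi)\ge(1-e^{-2d})S^*$ for every $d$, and hence

$$A\,R(\hat\pi)\ge S^*.\tag{EC.2}$$

Next, by symmetry and the definition of $A$,

$$\mathbb P(0\le-\xi\le d)\ge\frac{F(d)}2\ge A\int_0^de^{-2x}\,dx\qquad\text{for all }d>0.$$

Let $W$ be as in (EC.1). Integrating the last inequality over the level sets of the non-increasing function $x\mapsto W(te^x)$ gives

$$\mathbb E\big[W(te^{-\xi})\,\mathbb I\{\xi\le0\}\big]\ge A\int_0^\infty W(te^x)e^{-2x}\,dx.$$

Suppose that $W$ also satisfies

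$$\int_0^\infty W(te^x)e^{-2x}\,dx\ge w(t)\qquad\text{for all }t>0.\tag{EC.3}$$

When $\xi\le0$ we have $y_U(Z)\ge y_U(Z_0)$. Taking $t=z/Z_0$, and using independence and the soundness of $Z_0$, we obtain

$$\mathbb E[Y\,W(z/Z)\mid U]\ge A\,y_U(Z_0)\,w(z/Z_0)\ge A\,y_U(z).$$

By (EC.1), $AR^*\le S^*\int W$. Together with (EC.2), this yields $R(\hat\pi)\ge R^*/\int W$. It remains to choose $W$.

In general, take $W(t)=3w(t/\sqrt3)$, for which $\int W=3\sqrt3\,C$. The part of the integral in (EC.3) over $0\le x\le\log\sqrt3$ is already at least $3w(t)(1-1/3)/2=w(t)$.

If $w$ is convex, take $W(t)=2w(t)-tw'(t)$, with $w'$ the left derivative. This function is left-continuous. It is non-increasing because both $w$ and the tangent intercept $w(t)-tw'(t)$ are. Since

$$\frac{d}{dx}\big[-w(te^x)e^{-2x}\big]=W(te^x)e^{-2x}$$

almost everywhere, (EC.3) holds with equality. Because $w$ is monotone and integrable, $tw(t)$ vanishes at $0$ and $\infty$. Integration by parts then gives $\int W=3C$.

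Finally, the instances in the proof of Theorem 2ii with $\kappa=1$ and $B=\infty$ have a deterministic sound price in every state. They belong to the present class with $\xi=0$, so no rule guarantees more than $1/C$. □

*Proof of Theorem 6.* Let $\Delta_n=\sup_z|S_n(z)-S(z)|$. Let $G(D)=\mathbb E[ZY\,\mathbb I\{Z\in D\}]$, and let $G_n$ be its sample version. We have $S(z)=\int_0^1G([z,z/u))\,du$, and likewise for $S_n$. Therefore $\Delta_n\le\sup_D|G_n(D)-G(D)|$, where $D$ ranges over intervals in $(0,\infty)$.

Independently for each observation, set $Z_i'=Z_i$ with probability $Z_iY_i/M$, and $Z_i'=-1$ otherwise. Then $G(D)/M=\mathbb P(Z_i'\in D)$, and $G_n(D)/M$ is the conditional expectation, given the data, of the fraction of the $Z_i'$ that lie in $D$. Massart (1990) shows that an empirical distribution function differs from the true one by more than $x$, in supremum norm, with probability at most $2e^{-2nx^2}$. By Jensen's inequality,

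$$\mathbb E\Delta_n\le2M\int_0^\infty2e^{-2nx^2}\,dx<2.51\,M/\sqrt n.$$

Each summand of $S_n(z)$ lies in $[0,M]$, so changing one observation changes $\Delta_n$ by at most $M/n$. The bounded-differences inequality of McDiarmid (1989) gives $\mathbb P(\Delta_n>\mathbb E\Delta_n+x)\le e^{-2nx^2/M^2}$. Hence $\Delta_n\le\varepsilon_n$ with probability at least $1-\alpha$.

The equality in (EC.1) also holds for the empirical distribution. Uniformly in $z$, we therefore have

$$|\overline S_n(z)-\overline S(z)|\le C\Delta_n,\qquad|\underline S_n(z)-\underline S(z)|\le2\Delta_n.\tag{EC.4}$$

Lemma 1, applied at $z$ and to the supremum over prices, gives

$$\frac{\kappa\,\underline S(z)}{\sup_{z'}\overline S(z')}\le\frac{R(z)}{R^*}\le\frac{\overline S(z)}{\kappa\sup_{z'}\underline S(z')}.$$

On the event $\Delta_n\le\varepsilon_n$, this and (EC.4) prove part i. On the same event, $S(\hat z_n)\ge S^*-2\varepsilon_n$, so part ii follows from Theorem 2i. Lastly, $\varepsilon_n\to0$ and $\Delta_n\to0$ in probability. By (EC.4), $u_n(z)$ converges in probability to $\overline S(z)/(\kappa\sup_{z'}\underline S(z'))$, which proves the claim about power. □
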